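# Linear Rank Bounds for the $LS_*$ Hierarchy and an Exponential Separation from Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $LS_*$ hierarchy of Lovász and Schrijver may multiply any two linear inequalities derived so far. Unfolding $r$ rounds into a static proof costs degree $2^r$, so static lower bounds yield only logarithmic rank bounds. We show that an exponential loss is unavoidable: there are explicit 3-CNFs in $n$ variables with $LS_*$ rank at most $\log_2 n+4$ and sum-of-squares degree $\Omega(n^{1/9})$.

We then give a direct method for linear rank bounds, which holds even when squares are allowed. It shows that the $LS_*$ rank of the matching polytope of $K_{2n+1}$ is $\Theta(n)$, where Worah conjectured $\omega(\log n)$. It raises the bound of Grigoriev, Hirsch and Pasechnik for symmetric knapsack from logarithmic to linear. Finally, for every predicate that supports a pairwise uniform distribution, the basic linear program does no better than a random assignment after linearly many rounds.

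## 1 Introduction

The hierarchies of Lovász and Schrijver ($LS$) [15] and of Sherali and Adams ($SA$) [17] tighten a relaxation of a 0-1 program by multiplying its constraints with $x_i$ and $1-x_i$. Lovász and Schrijver also defined a stronger step, which multiplies any two valid inequalities. Its iteration is the $LS_*$ hierarchy, studied by Grigoriev, Hirsch and Pasechnik [11] and by Worah [20]. Adding squares of linear forms gives $LS_{+,*}$.

The lower bounds in [11, 20] come from unfolding a derivation into a static proof. The degree can double in every round, so this method cannot prove more than a logarithmic bound. This leaves two questions. Can logarithmically many rounds really do more than the sum-of-squares (SOS) hierarchy does at small degree? And can one analyse the projection step directly, so as to find the true rank of the basic polytopes? Worah proposed the matching polytope as a test case and conjectured that its rank is $\omega(\log n)$. We answer both questions.

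**Results and Techniques:** Our first result shows that $LS_*$, which has no semidefinite constraints, can be exponentially stronger than SOS.

**Theorem 5.3.** *There is an explicit infinite family of 3-CNFs, in $n$ variables, with $LS_*$ refutations of rank at most $\log_2 n+4$, whose SOS refutations require degree $\Omega(n^{1/9})$. The lower bound persists when products of the axioms are allowed.*

Hence no general transfer from SOS degree gives superlogarithmic $LS_*$ rank bounds, even for constraints with three variables. We therefore work with the $LS_{+,*}$ operator itself. The table compares our bounds with the best earlier ones known to us.

| | Earlier, via static proofs | $LS_*$ and $LS_{+,*}$ (this paper) |
|---|---|---|
| Knapsack $\sum x_i=n/2$, $n$ odd | $\ge\log_2 n-1$ [11] | $\ge\lfloor n/8\rfloor$ |
| Matching polytope of $K_{2n+1}$ | $\Omega(\log n)$, from [10] | $\Theta(n)$ |
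| Optimal gaps for pairwise uniform predicates | $\Omega(\log n)$, from [4, 13] | $\Omega(n)$ |

**Theorem 6.9.** *The $LS_*$ and $LS_{+,*}$ ranks of the matching polytope of $K_{2n+1}$, starting from the degree constraints, are $\Theta(n)$.*

**Theorem 6.10.** *Let $f:\mathbb Z_q^k\to\{0,1\}$ be a predicate whose satisfying assignments support a pairwise uniform distribution, and let $\xi>0$. For all large $n$ there is an $n$-variable instance of MAX-CSP($f$), with shifts, whose optimum is at most $\mathbb Ef+\xi$ and whose basic linear program has value 1 after $\Omega_{f,\xi}(n)$ rounds of $LS_{+,*}$.*

This gives gaps arbitrarily close to $2$ for MAX-3XOR and to $8/7$ for MAX-3SAT.

The separating formulas assert that a product of nonnegative numbers, computed by a balanced tree, is negative. $LS_*$ climbs one level of the tree per round. Against SOS we take log-normal numbers and change the signs of their moments by a majority rule.

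The rank bounds use curvature. Multiplying two inequalities valid for a Euclidean ball costs only an additive constant in its squared radius. We intersect a ball with sets that encode the local constraints, and check the products one pair of sets at a time.

Section 2 fixes definitions. Section 3 reviews earlier bounds and proves two geometric lemmas. Section 4 contains the upper bounds, Section 5 the SOS lower bound, and Section 6 the linear rank bounds. We end with open problems.

## 2 Preliminaries and definitions

The constraints of a polytope $K$ always include $0\le x_i\le1$. A clause is encoded by requiring its literals to sum to at least 1.

**Definition 2.1** ([11])**.** *The axioms of $LS_*$ are the constraints of $K$ and $\pm(x_i^2-x_i)\ge0$. One may take nonnegative combinations of lines and multiply two linear lines. The system $LS_{+,*}$ also has the axioms $\ell^2\ge0$ for affine $\ell$. The rank of a derivation is the largest number of multiplications along a path in it. A refutation derives $-1\ge0$.*

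The rank of an integer polytope is the least rank in which all its valid linear inequalities can be derived. Given a point $y$ and a symmetric matrix $\Sigma$, put
$$\langle \ell,m\rangle=\ell(y)m(y)+\nabla\ell^{T}\Sigma\nabla m$$
for affine functions $\ell,m$. If $\ell(y)>0$, then
$$\langle \ell,m\rangle=\ell(y)\,m(y^\ell),\qquad\text{where } y^\ell:=y+\Sigma\nabla\ell/\ell(y).\tag{2.1}$$

**Definition 2.2** ([15])**.** *For convex $K\subseteq[0,1]^n$, let $\mathcal N(K)$ be the set of $y\in K$ for which some $\Sigma\succeq0$ with $\Sigma_{ii}=y_i(1-y_i)$ satisfies $\langle\ell,m\rangle\ge0$ for all affine $\ell,m$ that are nonnegative on $K$.*

This is the operator $N_+(K,K)$ written with covariances. It is monotone in $K$. The set $\mathcal N(K)$ is convex, because the conditions are convex in $(y,\,yy^T+\Sigma)$.

Every linear inequality of $LS_{+,*}$ rank at most $r$ holds on $\mathcal N^r(K)$. Indeed, it is a nonnegative combination of axioms and of products of linear lines of smaller rank. By induction, the functional $\ell m\mapsto\langle\ell,m\rangle$ is nonnegative on each of these.

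**Definition 2.3.** *A pseudo-expectation of degree $2d$ for a CNF is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ for $\deg p\le d$. It must also vanish on the multiples, of degree at most $2d$, of each $x_i^2-x_i$ and each clause polynomial $\prod_{\lambda\in C}(1-\lambda)$.*

Such a functional rules out SOS refutations of degree $2d$. We write $(a)_k=a(a-1)\cdots(a-k+1)$.

## 3 The $LS_*$ hierarchy

### 3.1 Known rank bounds

The static hierarchy $SA_*$ allows products of initial constraints. Worah [20, Observation 3.1] showed that $2^r-1$ rounds of it simulate $r$ rounds of $LS_*$. He deduced logarithmic bounds for MAX-CUT and for the pigeonhole principle. The latter bound is tight, but that principle is easy for SOS.

Polynomial bounds are known for some other formulas. Göös and Pitassi [8] use communication complexity to obtain rank $s^{1/2-o(1)}$ for gadget-composed CNFs of size $s$. Sheshadri [18] proves exponential size bounds, and hence polynomial rank bounds, for lifted parity and clique-coloring formulas. Both arguments also apply to cutting planes. They therefore do not reach blossom inequalities or symmetric knapsack, which need only one Gomory-Chvátal cut.

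For pairwise uniform predicates, linear bounds are known in $SA$ [4], $LS_+$ [19] and SOS [3, 13].

### 3.2 Balls and intersections

**Lemma 3.1.** *Suppose $0\preceq\Sigma\preceq\lambda I$ and $\varrho^2\ge\|y\|^2+\lambda$, where $\lambda>0$. Then $\langle\ell,m\rangle\ge0$ for all $\ell,m$ that are nonnegative on the ball $\|x\|\le\varrho$.*

*Proof.* It suffices to treat $\ell=\varrho-a\cdot x$ and $m=\varrho-b\cdot x$ for unit vectors $a,b$. Adding a dimension if necessary, write $a=cu+sv$ and $b=cu-sv$ with $u,v$ orthonormal and $c^2+s^2=1$. Put $y_1=u\cdot y$ and $y_2=v\cdot y$. Then
$$\ell(y)m(y)=(c\varrho-y_1)^2+s^2(\varrho^2-y_1^2-y_2^2)\ge s^2\lambda,$$
while $a^T\Sigma b=c^2u^T\Sigma u-s^2v^T\Sigma v\ge-s^2\lambda$. ∎

**Lemma 3.2.** *Let $S_1,\dots,S_k$ be convex sets such that some point of $S_1$ is interior to all the others. Suppose that, for all $i,j$, we have $\langle\ell,m\rangle\ge0$ whenever $\ell\ge0$ on $S_i$ and $m\ge0$ on $S_j$. Then $\langle\ell,m\rangle\ge0$ whenever $\ell,m\ge0$ on $\bigcap S_i$.*

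*Proof.* By convex duality [16, Corollary 16.4.1], an affine function that is nonnegative on the intersection is a sum $\sum\ell_i$ with $\ell_i\ge0$ on $S_i$. Expand bilinearly. ∎

## 4 Upper bounds on $LS_*$ rank

The fractional matching polytope $M_F$ of $K_{2n+1}$ is given by $x\ge0$ and $Q_v:=1-\sum_{e\ni v}x_e\ge0$. By Edmonds' theorem, its integer hull is cut out by the blossom inequalities $R_S:=k-x(E(S))\ge0$, where $|S|=2k+1$.

**Theorem 4.1.** *The inequality $R_S\ge0$ has $LS_*$ rank at most $k$.*

*Proof.* For $e\ni v$ we have $x_eQ_v+\sum_{f\ni v,f\ne e}x_ex_f=x_e-x_e^2$. So each of these products is derivably zero in rank 1.

We use induction on $k$, the case $k=0$ being trivial. Fix $v\in S$ and write $R_S=Q_vR_S+\sum_{e\ni v}x_eR_S$. Modulo the zero products, the term with $e\subseteq S$ equals $x_eR_{S\setminus e}$. In every other term, $R_S$ may be replaced by $k-x(E(S\setminus v))$, which is nonnegative on $M_F$. ∎

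We now define the separating formulas. Let $N=2^h$. Take a real variable $y_I$ for each dyadic interval $I\subseteq[N]$, and further variables $z_0,\dots,z_h$. The variables $y_{\{i\}}$ are called *leaves*. With $I',I''$ the halves of $I$, consider the equations
$$y_I=y_{I'}y_{I''},\qquad 2z_0=1,\qquad z_{j+1}=z_j^2,\qquad y_{[N]}+z_h=0.\tag{4.1}$$

**Definition 4.2.** *Let $D=\lfloor N^{1/5}\rfloor$ and $M=4D$. The 3-CNF $PROD_N$ is built as follows.*

1. *Give each real variable $v$ a block of $M$ Boolean variables $x$, with sum $S_v$. In (4.1), replace $v$ by $S_v/M$ if it is a leaf, and by $4S_v/M-2$ otherwise.*
2. *Introduce a variable $a=xx'$ for each product that occurs. Multiply each equation by $M^2$ and rewrite it as $\sum_{i=1}^{2m}u_i-m=0$. Here the $u_i$ are literals or constants $0,1$, with repetitions allowed. By padding with constants, use a common $m$ with $D\le m=O(M^2)$.*
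3. *For each such equation introduce a $2m\times m$ matrix of variables $w_{ij}$, and require $\sum_jw_{ij}=u_i$ and $\sum_iw_{ij}=1$. Split these sums into equations with at most three variables, using Boolean variables for the partial sums.*

*The clauses forbid the violating assignments of each equation $a=xx'$ and of each short equation from step 3.*

The number of variables satisfies $N\le n=O(Nm^2)=O(N^{9/5})$.

**Theorem 4.3.** *$PROD_N$ has an $LS_*$ refutation of rank at most $h+4$.*

*Proof.* Three rounds reach the integer hull in three variables [15]. So in rank 3 we obtain the equations of step 3. Adding rows and columns gives those of step 2. We also obtain $a\le x$, $a\le x'$ and $a\ge x+x'-1$. Modulo $x^2=x$,
$$xx'-a=x(x'-a)+(1-x)(x-a),\qquad a-xx'=x(a-x-x'+1)+(1-x)a.$$
Hence (4.1) is available in rank 4, with each real variable standing for its linear form.

The leaves are nonnegative. Multiplying $y_{I'}\ge0$ by $y_{I''}\ge0$ gives $y_I\ge0$. From $z_j\ge c>0$, multiplying $z_j-c$ by $z_j+c$ gives $z_{j+1}\ge c^2$. After $h$ such rounds, $0=y_{[N]}+z_h\ge2^{-N}$. ∎

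## 5 PROD

We first construct a functional for the real system and then transfer it to the CNF. Assigning signs to monomials according to their parities is an idea from the theory of semiorderings (see [12]). Here the signs must also be compatible with bounds on the variables.

The *range forms* are $v-\frac14$ and $\frac34-v$ for a leaf $v$, and $1\pm v$ for any other variable $v$.

**Lemma 5.1.** *For large $N$ there is a linear functional $\mathcal L$ with $\mathcal L(1)=1$ that vanishes on the ideal of (4.1) and satisfies $\mathcal L(p^2w)\ge0$ whenever $\deg p\le D$ and $w$ is a product of at most $2D$ range forms.*

*Proof.* Substitute $z_j=2^{-2^j}$ and $y_I=\prod_{i\in I}t_i$. The only equation left is $\prod t_i=-2^{-N}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$, and let $s=N^{-1/2}$. Let $\theta$ be a centered Gaussian vector with covariance $s\Pi$, and put $\tau_i=e^{\theta_i}/2$. Define
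$$\sigma(\alpha)=\operatorname{sign}\sum_i(-1)^{\alpha_i},\qquad\mathcal L(t^\alpha)=\sigma(\alpha)\,\mathbb E\,\tau^\alpha ,$$
with $\operatorname{sign}0=0$. Since $\prod\tau_i=2^{-N}$ and $\sigma(\alpha+\mathbf 1)=-\sigma(\alpha)$, the functional vanishes on the ideal.

Consider the exponent vectors in $t$ of the monomials of degree at most $D$ in $y$. Let $X$ contain one of them from each class modulo $\mathbb Z\mathbf 1$ that occurs. Then $|X|\le(2N)^D$, and all entries lie in $[0,D]$. Put $e_\alpha=\tau^\alpha/\|\tau^\alpha\|_{L^2}$. A Gaussian integral gives
$$\mathbb E\,e_\alpha e_\beta=\exp\big(-s\|\Pi(\alpha-\beta)\|^2/2\big).\tag{5.1}$$

Modulo the ideal, $p=\sum_{\alpha\in X}c_\alpha t^\alpha/\|\tau^\alpha\|_{L^2}$, and we may assume $\max|c_\alpha|=1$. Write $w=\sum w_\gamma t^\gamma$, where $\gamma\in[0,2D]^N$ and $\sum|w_\gamma|\le4^D$. Then
$$\mathcal L(p^2w)=\sum_{\alpha,\beta,\gamma}c_\alpha c_\beta w_\gamma\,\sigma(\alpha+\beta+\gamma)\,\mathbb E[e_\alpha e_\beta\tau^\gamma].\tag{5.2}$$
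Call a quantity *negligible* if its absolute value is at most $e^{-\Omega(\sqrt N)}$. This property survives square roots and multiplication by $N^{O(D^2)}$.

*Factoring the signs.* Call $\alpha,\beta$ *close* if $\|\Pi(\alpha-\beta)\|^2\le N/100$. In that case $\alpha-\beta$ is constant outside at most $N/25$ coordinates, since all but one integer are at distance at least $\frac12$ from its mean.

Let $\nu=\nu(\theta)\in X$ maximize $e_\nu(\theta)$, and let $F_\alpha$ be the event that $\nu$ is not close to $\alpha$. We have $e_\alpha^2\le e_\alpha e_\nu$, so (5.1) gives $\mathbb E[e_\alpha^21_{F_\alpha}]\le|X|e^{-\sqrt N/200}$. By Cauchy-Schwarz,
$$\mathbb E[e_\alpha e_\beta1_{F_\alpha\cup F_\beta}]\ \text{ is negligible.}\tag{5.3}$$
Outside $F_\alpha\cup F_\beta$, and for $\|\gamma\|_1<N/4$,
$$\sigma(\alpha+\beta+\gamma)=\sigma(\alpha-\nu)\,\sigma(\beta-\nu).\tag{5.4}$$
Indeed, $\alpha+\beta+\gamma\equiv(\alpha-\nu)+(\beta-\nu)+\gamma\pmod2$, and at most $2N/25+N/4<N/2$ coordinates are exceptional.

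*Removing the tails.* Let $G$ be the event that every $\tau_i$ lies in $[\frac13,\frac23]$. Weighting the law of $\theta$ by $e_\alpha e_\beta\tau^\gamma$ keeps its covariance and moves its mean to $s\Pi(\alpha+\beta+\gamma)$. The entries of this mean have absolute value at most $4Ds=o(1)$. The total weight is
$$\mathbb E[e_\alpha e_\beta]\;2^{-\|\gamma\|_1}e^{s\gamma\cdot\Pi(\alpha+\beta+\gamma/2)}\le(e^{3Ds}/2)^{\|\gamma\|_1}\le1.$$
Each $\theta_i$ has variance at most $s$. Hence
$$\mathbb E[e_\alpha e_\beta\tau^\gamma1_{G^c}]\ \text{ is negligible.}\tag{5.5}$$

On $G$ we have $\tau^\gamma\le(2/3)^{\|\gamma\|_1}$. This is at most 1, and it is negligible when $\|\gamma\|_1\ge N/4$. Define
$$P=1_G\sum_\alpha c_\alpha\sigma(\alpha-\nu)e_\alpha .$$
By (5.2)–(5.5), $\mathcal L(p^2w)$ differs negligibly from $\mathbb E[P^2w(\tau)]$. Every range form is at least $1/12$ on $G$, so this expectation is at least $12^{-2D}\,\mathbb EP^2$. It remains to prove $\mathbb EP^2\ge N^{-O(D^2)}$.

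*Isolating one coefficient.* Fix $\alpha$ with $|c_\alpha|=1$. Let $\partial u=(u_{i+1}-u_i)_{i<N}$. Every $\beta\in X$ has $\|\partial\beta\|_1\le2D$. So for $\beta\ne\alpha$, the integer $\|\partial(\beta-\alpha)\|^2$ lies in $[1,16D^2]$. With $\theta'$ an independent copy of $\theta$, put
$$Q(u)=\prod_{k=1}^{16D^2}\Big(1-\frac1k\sum_j\big(\partial(u/s-2\alpha)\big)_j^2\Big),\qquad H(\theta)=\mathbb E_{\theta'}\,Q(\theta+\mathrm i\theta').$$
The function $H$ is real. The law of $\theta+\mathrm i\theta'$ is invariant under multiplication by unit complex numbers, so $\mathbb E\,Q(u+\theta+\mathrm i\theta')=Q(u)$ for every $u$. Therefore
$$\mathbb E[e_\alpha e_\beta H]=\mathbb E[e_\alpha e_\beta]\;Q\big(s\Pi(\alpha+\beta)\big)=\delta_{\alpha\beta}.$$

The polynomial $Q$ has degree $32D^2$, and its coefficients have absolute sum $N^{O(D^2)}$. Gaussian moment bounds thus give $\mathbb E[e_\alpha e_\beta H^2]\le N^{O(D^2)}$. By Cauchy-Schwarz, (5.3) and (5.5), the event $F_\alpha\cup F_\beta\cup G^c$ contributes negligibly to $\mathbb E[e_\alpha e_\beta|H|]$.

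Now (5.4) with $\gamma=0$ shows that $\mathbb E[P\,\sigma(\alpha-\nu)e_\alpha H]$ differs negligibly from $c_\alpha$. Hence $\frac12\le\mathbb EP^2\cdot\mathbb E[e_\alpha^2H^2]$, which gives the required bound. ∎

To pass to Boolean variables we let block sums take non-integer values, as Grigoriev did for knapsack [9]. Following [14], we use Blekherman's decomposition.

**Lemma 5.2** ([7, Section 6.1, Theorem 3.10 and Lemma 3.12])**.** *Let $x$ be uniform on $\{0,1\}^M$, and let $S=\sum x_i$. There is a family of multilinear polynomials $\eta$ with the following properties.*

1. *Every $p$ of degree at most $M/2$ agrees on the cube with a sum $\sum_\eta p_\eta(S)\eta$ in which $\deg p_\eta+\deg\eta\le\deg p$.*
2. *$\mathbb E[\eta\eta'\mid S]=\delta_{\eta\eta'}(S)_k(M-S)_k$, where $k=\deg\eta$.*

For several blocks, apply part 1 to each monomial, block by block. This gives $p=\sum p_\eta(S)\eta$ with the same bound on total degrees, where now $S=(S_v)_v$ and $\eta=\prod\eta_v$. Part 2 gives
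$$\mathbb E[p^2\mid S]=\sum_\eta p_\eta(S)^2\prod_v(S_v)_{\deg\eta_v}(M-S_v)_{\deg\eta_v}.\tag{5.6}$$

**Theorem 5.3.** *Let $n$ be the number of variables of $PROD_N$. This formula has $LS_*$ rank at most $\log_2n+4$, and its SOS refutations require degree $\Omega(n^{1/9})$, even with products of the axioms.*

*Proof.* The rank bound is Theorem 4.3. We build a pseudo-expectation of degree $\Omega(D)$, which is $\Omega(n^{1/9})$.

*The block variables.* Let $f(x)$ have degree at most $2D$. Then $\mathbb E[f\mid S]$ is represented by a unique polynomial of degree at most $2D$ in the block sums. Regard it as a polynomial in the real variables, and put $\mathcal L_1(f)=\mathcal L(\mathbb E[f\mid S])$. This functional depends only on the values of $f$ on the cube, and it vanishes on multiples of the equations (4.1).

Let $\deg p\le D$. Each product in (5.6) has at most $2D$ factors $S_v-j$ or $M-S_v-j$, with $j<D=M/4$. Each factor is a positive multiple of a range form plus a positive constant. So $\mathcal L_1(p^2)\ge0$ by Lemma 5.1.

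Treat the $u_i$ of all equations as separate formal variables. Let $\mathcal U$ be the set of Boolean $u$ with exactly $m$ ones in each equation. Each $u_i$ stands for a 0-1 valued polynomial $u_i(x)$ of degree at most 2. We claim that
$$g|_{\mathcal U}=0\ \text{ and }\ \deg f+2\deg g\le2D\quad\Longrightarrow\quad\mathcal L_1\big(f(x)\,g(u(x))\big)=0.\tag{5.7}$$
To see this, decompose $g$ using blocks of size $2m$. By (5.6), each $g_\eta$ vanishes at $(m,\dots,m)$. So on the cube, $g$ is a sum of multiples of the forms $\sum u_i-m$, with no increase in degree. These forms become the equations (4.1), scaled by $M^2$, which proves (5.7).

*The matrix variables.* Let $\pi$ be a set of matrix entries, and let $u^\pi$ be the product of the $u_i$ over the rows it uses. If the part $\pi_e$ of $\pi$ in each matrix $e$ is a partial matching, put
$$\mathcal B(w^\pi)=u^\pi\Big/\prod_e(m)_{|\pi_e|}.$$
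Otherwise put $\mathcal B(w^\pi)=0$. Extend $\mathcal B$ using $w_{ij}^2=w_{ij}$ and linearity over polynomials in $x$ and $u$. For $u\in\mathcal U$, the operator $\mathcal B$ is the expectation over independent uniform bijections between the rows with $u_i=1$ and the columns. Define $\mathcal L_2(f)=\mathcal L_1(\mathcal Bf)$, substituting $u=u(x)$.

Let $k=\lfloor D/5\rfloor$. For $u\in\mathcal U$, the matrix $\big(\mathcal B(w^\pi w^{\pi'})\big)_{|\pi|,|\pi'|\le k}$ is positive semidefinite. Let $R_u$ be its positive semidefinite square root. Row $\pi$ of $R_u$ vanishes if $u^\pi=0$.

Any two points of $\mathcal U$ with $u^\pi u^\rho=1$ differ by a permutation of rows that fixes the rows of $\pi$ and $\rho$. By uniqueness of the square root, they have the same entry $R_u(\pi,\rho)$. Thus $R_u(\pi,\rho)=u^\pi u^\rho R(\pi,\rho)$ for constants $R(\pi,\rho)$. On $\mathcal U$ we obtain the identity
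$$\mathcal B(w^\pi w^{\pi'})=\sum_\rho u^\pi u^{\pi'}(u^\rho)^2R(\pi,\rho)R(\pi',\rho),$$
of degree at most $4k$. For $p=\sum p_\pi(x)w^\pi$ of degree at most $k$, (5.7) now gives
$$\mathcal L_2(p^2)=\sum_\rho\mathcal L_1\Big(\big(u^\rho\sum_\pi R(\pi,\rho)u^\pi p_\pi\big)^2\Big)\ge0,$$
because the polynomials being squared have degree at most $5k\le D$ in $x$.

*The clauses.* Replace each product variable and each partial sum by its defining polynomial, and apply $\mathcal L_2$. This defines $\tilde{\mathbb E}$, which is nonnegative on squares of polynomials of degree at most $d=\lfloor k/2\rfloor$.

The Boolean and clause polynomials from steps 1 and 2 become zero on the cube. Each one from step 3 becomes a polynomial $g(u,w)$ of degree at most 3 that vanishes whenever $u\in\mathcal U$ and $w$ encodes bijections. So $\mathcal B(gw^\pi)$ vanishes on $\mathcal U$, and (5.7) shows that $\tilde{\mathbb E}$ annihilates the multiples of degree at most $2d$. Thus $\tilde{\mathbb E}$ is a pseudo-expectation of degree $2d$.

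Finally, each linear axiom equals the square of a cubic, modulo the Boolean and clause polynomials in its own variables. Hence $\tilde{\mathbb E}$ is nonnegative on a square times any product of axioms, up to total degree $\Omega(d)$. ∎

## 6 Matching and related bounds

### 6.1 Symmetric knapsack

This case shows the method in its simplest form.

**Theorem 6.1.** *For odd $n$, every $LS_{+,*}$ refutation of $\sum x_i=n/2$ has rank at least $\lfloor n/8\rfloor$.*

*Proof.* Let $K$ be the knapsack polytope, and let $K_t=\{y\in K:\|y-\frac12\mathbf 1\|^2\le t\}$. We show that $K_t\subseteq\mathcal N(K_{t+2})$ for $t\le n/4-4$. It follows that $\frac12\mathbf 1\in\mathcal N^r(K)$ for $r\le n/8-1$.

Take $y\in K_t$ and put $v_i=y_i(1-y_i)$. Then $V:=\sum v_i\ge4$. For $W\ge1$, let $w_i$ be the smaller root of $w_i(W-w_i)=v_i$, so that $v_i/W\le w_i\le2v_i/W$. By continuity, some $W\in[\sqrt V,\sqrt{2V}]$ has $\sum w_i=W$. For this $W$ we have $w_i\le v_i$.

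Let $\Sigma=W\operatorname{diag}(w)-ww^T$. Its diagonal is $v$, its rows sum to zero, and its absolute row sums are $2v_i$. Hence $0\preceq\Sigma\preceq I/2$.

We apply Lemma 3.2 to $K$ and the ball of squared radius $t+2$ about $\frac12\mathbf 1$. Lemma 3.1 handles the ball paired with itself. A function that is nonnegative on $K$ is a nonnegative combination of literals plus a multiple of $\sum x_i-n/2$. The last form pairs to zero with everything, and so does any literal that vanishes at $y$.

Let $\ell\in\{x_i,1-x_i\}$ have $\ell(y)>0$. The $i$th coordinate of $y^\ell$ is 0 or 1. Each other coordinate $j$ moves by at most $v_j$, and the sum is preserved. So $y^\ell\in K$. Moreover $\|y^\ell-y\|_1\le2$, and $(x-\frac12)^2$ is 1-Lipschitz on $[0,1]$. Thus $y^\ell\in K_{t+2}$, and (2.1) handles the remaining pairs. ∎

### 6.2 Pairwise uniform constraints

**Definition 6.2.** *A pairwise uniform system has variables with values in a set of size $q$, and constraints. Each constraint $C$ carries a distribution $\mu_C$ on assignments to its variables (at least two), under which every pair of variables is uniform. The factor graph $G$ joins each constraint to its variables.*

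*The polytope $P$ consists of families of distributions $y_i$ for the variables, and $y_C$ on $\operatorname{supp}\mu_C$ for the constraints, such that $y_C$ has marginals $y_i$. Its coordinates are called indicators.*

*A graph is $(g,s)$-sparse if its girth exceeds $g$ and every set of $u\le s$ nodes spans at most $(1+1/g)u$ edges.*

**Theorem 6.3.** *Fix a finite family of pairwise uniform distributions and a degree bound $\Delta$. There are $g$ and $c>0$ with the following property. If a system uses only these distributions, and its factor graph is $(g,s)$-sparse with degrees at most $\Delta$, then $\mathcal N^r(P)\ne\emptyset$ for all $r\le cs$.*

We use two familiar devices: closing a set of fixed variables [1, 6], and finding long paths in sparse graphs [2]. Two small constants $\delta$ and $\varepsilon$, depending only on the family and on $\Delta$, are specified below. The other constants are
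$$B=\sqrt{2q\Delta},\qquad R=2/\varepsilon,\qquad R'=\lceil2(\Delta+1)^2R/\delta\rceil,\qquad L=10(R'+2),$$
$$\Lambda=(\Delta+1)L,\qquad g=4\Lambda,\qquad W=2\Lambda(\Delta+1)^2/\varepsilon^2 .$$
By taking $c$ small we may assume $s\ge2\Lambda$.

**Closed sets.** An *ear* of a node set $U$ is a path with between 2 and $L$ edges that meets $U$ exactly in its two ends. Call $U$ *closed* if $|U|\le s/2$, it contains all variables of its constraints, and it has no ear. Put $\kappa(U)=|U|+\Lambda(|U|-e(U))$, where $e(U)$ is the number of edges spanned by $U$.

**Lemma 6.4.** *Let $U$ be closed, and let $T$ be a node set with $\kappa(U)+2\Lambda|T|\le s/4$. Then some closed $U'\supseteq U\cup T$ has $\kappa(U')\le\kappa(U)+2\Lambda|T|$.*

*Proof.* Add the nodes of $T$ one at a time, and then add ears while any exist. Whenever a constraint is added, add its variables too. Each step adds at most $\Lambda$ nodes.

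A node of $T$ raises $|U|-e(U)$ by at most 1, so it raises $\kappa$ by at most $2\Lambda$. An ear lowers $|U|-e(U)$ by at least 1, so it does not raise $\kappa$. Inductively, the set has at most $s$ nodes after each step. Sparsity then gives $\kappa\ge|U|/2$, so the set in fact has at most $s/2$ nodes. ∎

**Coordinates.** A *restriction* $(U,\rho)$ is a closed set together with an assignment to its variables that lies in the support of each of its constraints. Distances below are taken in $G-U$.

A constraint outside $U$ has at most one variable in $U$. It is a *boundary* constraint if it has one, and an *interior* constraint otherwise. Distinct boundary constraints are at distance more than $L-2$. A variable outside $U$ is *free* if it lies in no boundary constraint.

The *base law* of a node outside $U$ is uniform for a variable, and is $\mu_C$ conditioned on $\rho$ for a constraint. The *sites* are the free variables and the constraints outside $U$. At each site fix an orthonormal basis, under the base law, of the following space:

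- at a free variable or boundary constraint, all functions of mean zero;
- at an interior constraint, all functions orthogonal to every function of a single variable.

Let $\mathcal A$ be the affine space of real vectors that satisfy the equations of $P$ and vanish on the indicators contradicting $\rho$. For $y\in\mathcal A$, let $z_\phi$ be the integral of the basis function $\phi$ against $y$. Let $z_a$ be the vector of these numbers at site $a$.

The $z_\phi$ form a system of affine coordinates on $\mathcal A$. Indeed, at a free variable or boundary constraint, $y$ has density $1+\sum z_\phi\phi$ with respect to the base law. This determines every $y_i$. At an interior constraint, pairwise uniformity gives the density
$$1+\sum_{i\in C}\big(q\,y_i(x_i)-1\big)+\sum_{\phi\text{ at }C}z_\phi\phi.\tag{6.1}$$
So the law at a node depends only on the sites within distance 2, and $z=0$ gives the base laws.

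Call a node *tame* if all sites within distance 2 have $\|z_a\|\le\delta$. Choose $\delta$ so that tame nodes have densities in $[0.99,1.01]$. We require $\varepsilon\le\delta/(4B)$.

Put $\omega_a=1/B$ at boundary constraints and $\omega_a=1$ at the other sites. Define
$$\mathcal E(y)=\sum_a\omega_a^2\|z_a\|^2,\qquad\operatorname{cost}(U,\rho,y)=\kappa(U)+W\mathcal E(y).$$
The triple $(U,\rho,y)$ is a *state* if $\omega_a\|z_a\|\le\varepsilon$ at every site. In that case all nodes outside $U$ are tame, so $y\in P$. Let $K_t$ be the convex hull of the points $y$ of all states of cost at most $t$.

**Lemma 6.5.** *Let $y\in P\cap\mathcal A$ have at most $R'$ constraints outside $U$ that are not tame, and let $U'\supseteq U$ be closed. There is a random assignment to the variables of $U'$ whose law at every node of $U'$ is given by $y$.*

*Proof.* For each set $\mathcal C$ of constraints in $U'\setminus U$, we match $y$ on $\mathcal C$ and on all single variables. We use induction on $|\mathcal C|$. For empty $\mathcal C$, sample the variables independently.

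Let $H$ be the graph on $\mathcal C$ and those variables outside $U$ that have at least two neighbours in $\mathcal C$. Suppose a constraint $C$ has degree at most 1 in $H$. Apply induction to $\mathcal C\setminus\{C\}$, and resample the unshared variables of $C$ from $y_C$, conditioned on the shared variable if there is one.

Otherwise $H$ has minimum degree at least 2. We claim that it contains a path of $L-2$ nodes, all of degree 2. If a component is a cycle, this follows from the girth. If not, suppress the nodes of degree 2. This leaves $e'$ edges and at most $2e'/3$ nodes. Without the claimed path we would have $|H|\le Le'$ and $e(H)-|H|\ge e'/3$, contradicting sparsity.

The path contains at most one boundary constraint. By the choice of $L$, it has three consecutive constraints that are tame and interior. Let their neighbours in $H$ be $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$. Remove the three constraints and apply induction. Given $x_a$ and $x_d$, resample $(x_b,x_c)$ with probabilities
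$$y(x_b,x_c)+y(x_c)\big(y(x_b\mid x_a)-y(x_b)\big)+y(x_b)\big(y(x_c\mid x_d)-y(x_c)\big).$$
These are nonnegative by tameness. Their marginals are $y(x_b\mid x_a)$ and $y(x_c\mid x_d)$, and their average over $x_a,x_d$ is $y(x_b,x_c)$. So all three pairs have the right laws. Finally, resample the unshared variables of the three constraints from their conditional laws. ∎

**Lemma 6.6.** *If $y$ is as in Lemma 6.5 and $\operatorname{cost}(U,\rho,y)\le t\le s/4$, then $y\in K_t$.*

*Proof.* Let $T$ be the set of sites with $\omega_a\|z_a\|>\varepsilon$. At most $(\Delta+1)^2|T|$ nodes lie within distance 2 of $T$. Since $\varepsilon^2|T|\le\mathcal E(y)$, Lemma 6.4 gives a closed $U'\supseteq U$ containing these nodes, with
$$\kappa(U')\le\kappa(U)+W\varepsilon^2|T|.\tag{6.2}$$
Sample $\rho'$ by Lemma 6.5. We define a point $y'$ for the restriction $(U',\rho')$.

Each site of $U'$ is either a site of $U$ of the same kind, or a *new* boundary constraint, which was interior for $U$. In the first case keep $z_a$. For a new boundary constraint $C$ with fixed variable $i$, let $y'_C$ be $y_C$ conditioned on $x_i=\rho'_i$. Then $\mathbb Ey'=y$ on $U'$, on boundary constraints and on free variables. By (6.1), the same holds on interior constraints.

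Consider a new boundary constraint $C$. It is tame for $y$, since no site of $T$ is within distance 2. Its variables $j\ne i$ were free for $U$, since otherwise $j$ would lie in two boundary constraints of $U'$. Write (6.1) as $q\,y_i(x_i)+f$. Under $\mu_C$, the function $f$ has conditional mean zero given $x_i$, and its squared norm is
$$\zeta^2=\|z_C\|^2+\sum_{j\in C,\,j\ne i}\|z_j\|^2\le\Delta\varepsilon^2.$$
The density of $y'_C$ with respect to its new base law is $1+f/(q\,y_i(\rho'_i))$, and the denominator is at least $0.99$. Hence $\|z'_C\|^2\le2q\zeta^2$, and
$$\|z'_C\|^2/B^2\le\zeta^2/\Delta\le\min(\zeta^2,\varepsilon^2).$$
So $(U',\rho',y')$ is a state.

Different new boundary constraints replace disjoint sets of old sites, and the sites of $T$ have disappeared. Therefore $\mathcal E(y')\le\mathcal E(y)-\varepsilon^2|T|$. By (6.2), each of these states has cost at most $t$. ∎

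Write $\|h\|_1=\sum_a\|h_a\|$ and $\|h\|_\infty=\max_a\|h_a\|$. We specify the covariance matrix in the coordinates $z$. Pushing it forward along $z\mapsto y$ gives the matrix required by Definition 2.2, with the same form $\langle\cdot,\cdot\rangle$.

**Lemma 6.7.** *If $\varepsilon$ is small enough, then every state admits a matrix $\Sigma$ such that:*

1. *$0\preceq\Sigma\preceq2I$, and $\|\Sigma h\|_1\le2\|h\|_1$ for all $h$;*
2. *$\langle\ell,m\rangle\ge0$ and $\langle\ell,\ell\rangle=\ell(y)$ for all indicators $\ell,m$.*

*Proof.* On any subtree of $G-U$, the laws $y$ glue to a joint law: sample each node conditioned on its parent. These joint laws agree on common subtrees. For basis functions $\phi,\psi$ at sites within distance 8, let $\Sigma_{\phi\psi}$ be their covariance along the unique short path between the sites. Let all other entries be zero.

At $z=0$ this matrix is the identity. The diagonal blocks are correct by orthonormality. A short path between distinct sites contains an interior constraint. If that constraint is an end of the path, its basis functions have mean zero given the next variable. If it is an inner node, pairwise uniformity makes the two sides independent.

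Each entry is one of finitely many smooth functions of $O(1)$ coordinates. Thus $\Sigma=I+E$, where $E$ has $O(1)$ nonzero entries in each row, each of size $O(\varepsilon)$. These constants do not depend on $L$. Part 1 follows.

Indicators of nodes in $U$, and indicators contradicting $\rho$, are constants 0 or 1 on $\mathcal A$. Every other indicator expands into a constant and basis functions at sites within distance 2.

If $\ell,m$ belong to nodes within distance 4, all these sites lie in one tree of diameter at most 8. Then $\langle\ell,m\rangle$ is the probability of both events under the joint law, as required. If the nodes are farther apart, the two sets of sites are disjoint. Then $\langle\ell,m\rangle=\ell(y)m(y)+O(\varepsilon)$, which is positive because tameness bounds $\ell(y)$ and $m(y)$ away from zero. ∎

*Proof of Theorem 6.3.* Put $C_0=R^2+4$. We show that $K_t\subseteq\mathcal N(K_{t+WC_0})$ whenever $t+WC_0\le s/4$. This suffices, because $K_0$ contains the point $(\mu_C)$ and every $K_t$ lies in $P$.

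Take a state of cost at most $t$, with point $y$ and coordinates $z$, and take $\Sigma$ from Lemma 6.7. Define three convex subsets of $\mathcal A$:
$$Q=P\cap\mathcal A,\qquad A=\{z+h+h':\|h\|_\infty\le\varepsilon,\ \|h'\|_1\le R\},\qquad Z=\{\mathcal E\le\mathcal E(y)+C_0\}.$$
The point $z$ is interior to all three. We check the pairs in Lemma 3.2.

- *$Q$ with $Q$.* Use Lemma 6.7. By Farkas' lemma, the indicators generate all affine functions that are nonnegative on $Q$.
- *$Z$ with $Z$.* Use Lemma 3.1 in the coordinates $\omega_az_a$. The covariance in these coordinates is still at most $2I$.
- *$Q$ or $A$ with $A$ or $Z$.* Both $Q$ and $A$ contain the box $\{z+h:\|h\|_\infty\le\varepsilon\}$. So a nonzero $\ell$ that is nonnegative on either set has $\ell(y)>0$ and $\|\nabla\ell\|_1\le\ell(y)/\varepsilon$. The displacement in (2.1) then has 1-norm at most $R$, and it raises $\mathcal E$ by at most $2\varepsilon R+R^2=C_0$. Thus $y^\ell\in A\cap Z$.

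Hence $y\in\mathcal N(Q\cap A\cap Z)$. A point of $A$ has at most $2R/\delta$ sites of norm above $\delta$, so at most $R'$ of its constraints are not tame. Lemma 6.6 gives $Q\cap A\cap Z\subseteq K_{t+WC_0}$. Monotonicity and convexity complete the proof. ∎

### 6.3 Matching and integrality gaps

Call an affine map $T$ on $P$ *local* if each of its coordinates is a possibly empty sum of distinct indicators of one node.

**Lemma 6.8.** *If $T$ is local and $T(P)\subseteq K$, then $T(\mathcal N^r(P))\subseteq\mathcal N^r(K)$.*

*Proof.* Let $\Sigma$ witness $y\in\mathcal N(P')$, where $P'\subseteq P$. For an indicator $\ell$, summing over the indicators $m$ of the same node gives $\sum_m\langle\ell,m\rangle=\ell(y)=\langle\ell,\ell\rangle$. All terms are nonnegative, so those with $m\ne\ell$ vanish.

Hence every coordinate $f$ of $T$ satisfies $\langle f,f\rangle=f(y)$. The push-forward of $\Sigma$ therefore witnesses $T(y)\in\mathcal N(T(P'))$. Now use induction and monotonicity. ∎

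We need a standard estimate. Suppose a random graph has $O(n)$ nodes, and any $e\le n$ specified edges are all present with probability at most $(O(1)/n)^e$. A union bound shows that some set of $u\le\eta n$ nodes spans more than $(1+1/g)u$ edges with probability at most
$$\sum_{1\le u\le\eta n}\big(O(1)\,(u/n)^{1/g}\big)^u.\tag{6.3}$$
This is $o(1)$ for a small enough constant $\eta$.

**Theorem 6.9.** *The $LS_*$ and $LS_{+,*}$ ranks of the matching polytope of $K_{2n+1}$, starting from $M_F$, are $\Theta(n)$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, let $g$ be the constant of Theorem 6.3 for parity constraints on three bits and $\Delta=3$. Let $\nu$ be the largest even number with $3\nu\le2n$.

A random cubic graph on $\nu$ vertices, in the configuration model, has girth above $g$ with probability bounded away from zero [5]. By (6.3), some cubic graph $\Gamma$ on $\nu$ vertices is $(g,\Omega(n))$-sparse. So is its subdivision.

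Take a Boolean variable for each edge of $\Gamma$. At each vertex require the three incident literals to have odd sum, and let $\mu_C$ be uniform on the four solutions. All literals are positive, except that one edge $e_0$ is negated at one of its ends. This system is pairwise uniform, and its factor graph is the subdivision of $\Gamma$. So $\mathcal N^r(P)\ne\emptyset$ for some $r=\Omega(n)$.

Replace each vertex of $\Gamma$ by a triangle, and subdivide $e_0$ once. The new graph has $3\nu+1$ vertices. Give the edge leaving a corner the value of that corner's literal. Give the opposite side of the triangle the indicator that only this literal is true. Every vertex then has fractional degree exactly 1.

Pair the remaining $2n-3\nu$ vertices by edges of value 1, and give all other edges value 0. This defines a local map from $P$ to points of $M_F$ of total weight $n+\frac12$. By Lemma 6.8, the blossom inequality $\sum x_e\le n$ fails on $\mathcal N^r(M_F)$. ∎

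An instance of MAX-CSP($f$) with shifts has constraints $f(x_{i_1}+b_1,\dots,x_{i_k}+b_k)$. Its *basic linear program* has a distribution on all local assignments for each constraint, with consistent marginals on the variables. It maximizes the average mass of the satisfying assignments.

**Theorem 6.10.** *Let $f:\mathbb Z_q^k\to\{0,1\}$ be a predicate whose satisfying assignments support a pairwise uniform distribution, and let $\xi>0$. For all large $n$, some $n$-variable instance has optimum at most $\mathbb Ef+\xi$, while its basic linear program has value 1 after $\Omega_{f,\xi}(n)$ rounds of $LS_{+,*}$.*

*Proof.* Assume $\xi<1$. Choose $\gamma n$ constraints independently, with uniform tuples of distinct variables and uniform shifts. For a large constant $\gamma$, Hoeffding's inequality and a union bound show that the optimum is at most $\mathbb Ef+\xi/2$ with probability $1-o(1)$.

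Choose $\Delta\ge k$ so that the expected fraction of constraints containing a variable of degree above $\Delta$ is at most $\xi/100$. Take $g$ from Theorem 6.3 for the shifts of the given distribution. The expected number of cycles of length at most $g$ is $O(1)$.

Delete all constraints that lie on such a cycle or contain a variable of degree above $\Delta$. With positive probability, the bound on the optimum holds, at most a $\xi/10$ fraction is deleted, and, by (6.3), the remaining factor graph is $(g,\Omega(n))$-sparse. The optimum is then at most $\mathbb Ef+\xi$.

The polytope $P$ embeds by a local map into the face of the basic linear program where the objective equals 1. Apply Theorem 6.3 and Lemma 6.8. ∎

## 7 Open Problems

Is the $LS_*$ rank of the matching polytope of $K_{2n+1}$ exactly $n$? Can a 3-CNF have logarithmic $LS_*$ rank and linear SOS degree? Our refutation of $PROD_N$ uses the number $2^{-N}$, and we do not know whether the separation survives a polynomial bound on the coefficients. Finally, we have not addressed the question from [20] of how efficiently one can optimize exactly over a fixed number of rounds of $LS_*$.

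## References

[1] M. Alekhnovich, S. Arora, and I. Tourlakis. Towards strong nonapproximability results in the Lovász-Schrijver hierarchy. *Computational Complexity*, 20, 2011.

[2] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2, 2006.

[3] B. Barak, S. O. Chan, and P. Kothari. Sum of squares lower bounds from pairwise independence. In *STOC*, 2015.

[4] S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 8, 2012.

[5] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1, 1980.

[6] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. In *FOCS*, 2003.

[7] Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields*, 175, 2019. Numbering as in arXiv:1507.02713.

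[8] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. In *STOC*, 2014. arXiv:1311.2355.

[9] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10, 2001.

[10] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

[11] D. Grigoriev, E. Hirsch, and D. Pasechnik. Complexity of semialgebraic proofs. In *STACS*, 2002.

[12] T. Jacobi and A. Prestel. Distinguished representations of strictly positive polynomials. *J. Reine Angew. Math.*, 532, 2001.

[13] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

[14] T. Lee, A. Prakash, R. de Wolf, and H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. In *CCC*, 2016.

[15] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1, 1991.

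[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3, 1990.

[18] K. Sheshadri. Exponential lower bounds for DAG-like Lovász-Schrijver proofs with squares. arXiv:2607.23471, 2026.

[19] M. Tulsiani and P. Worah. $LS_+$ lower bounds from pairwise independence. In *CCC*, 2013.

[20] P. Worah. Rank bounds for a hierarchy of Lovász and Schrijver. *ECCC* Report No. 3, 2012.
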